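# Tight Repeated-Game Security for Restaking-Based Verifiable Inference with Noisy Audits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staked inference services deter model substitution by re-executing some queries and slashing the provider. Shang, Yu and Chen gave a discount-factor threshold for stationary deviations and left open general deviations and tight lower bounds. We address both questions for a risk-neutral provider with one cheaper substitute and audits with known, independent errors. Mechanisms may slash and eject, pay no bonuses, and learn only from audits.

Let $r$ be the reward per query, $\Delta$ the saving from cheating, $S$ the slashable stake, $\delta$ the discount factor, and $\chi^2$ the chi-square divergence of one audit. Suppose a fraction $c$ of queries is audited and an honest provider loses a fraction $\varepsilon$ of its payoff to false convictions. Every incentive-compatible mechanism satisfies
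$$\chi^2\, r\,c\,\varepsilon\,\Big(S+\frac{r}{1-\delta}\Big)\ \ge\ (1-\varepsilon)^2\Delta^2 .$$
When $\varepsilon\to0$ and $1-\delta=o(\varepsilon^2)$, we attain this bound up to a factor $1+o(1)$, with honesty optimal against all strategies after every history. For all $S,\delta,c$ and $\varepsilon\le 1/4$, we determine feasibility up to constant factors. At fixed stake, the optimal threshold satisfies $1-\delta^*=\Theta(\varepsilon^2\log(1+c/\varepsilon))$. We also find the minimum stake under free re-entry, with its leading constant, in a stated asymptotic range.

## 1 Introduction

Restaking-based inference replaces a proof for every response with collateral and random re-execution. The provider answers many queries against the same collateral, so security is a question about a repeated game.

Shang, Yu and Chen [1] showed that the one-round slashing test fails in this game. Their main theorem states that escalating audits, reputation-weighted slashing and vesting restore incentives above a threshold $\delta^*$. It concerns perfect audits and deviations with a constant cheating rate. They list tight lower bounds on $\delta^*$, non-stationary deviations and general Sybil strategies as open. They also explain why harsh penalties are avoided in practice: audits sometimes accuse honest providers.

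We therefore treat the honest provider's loss as a resource, alongside audits, stake and patience, and determine how much of each is needed. We assume a risk-neutral provider, one substitute, and known independent audit errors. Mechanisms may eject, pay no bonuses, and have no evidence other than audits. Our results are as follows.

- **A lower bound for every such mechanism.** The inequality in the abstract holds even for adaptive, retrospective and secret audits (Theorem 1).
- **A matching mechanism.** We audit an epoch only after it ends, using a lottery over sequential and fixed-size tests. Honesty is optimal after every history, including histories with undetected cheating. The lower bound is attained with its leading constant when $\varepsilon\to0$ and $1-\delta=o(\varepsilon^2)$ (Theorem 2(i)).
- **The whole feasible region.** For $\varepsilon\le1/4$, one expression decides feasibility up to constants at every stake, audit rate and discount factor (Theorem 2(ii)). At fixed stake it gives the order of $1-\delta^*$. When also $\varepsilon\to0$ and $c=o(\varepsilon)$, we obtain the leading constant (Corollary 1).
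- **Unlimited re-entry.** With free identities, the minimum stake is $(1+o(1))\Delta^2/(\chi^2rc\varepsilon)$, provided $\varepsilon\to0$, $c=o(\varepsilon)$ and $c\varepsilon^2\ll1-\delta\ll\varepsilon^2$ (Theorem 3).

## 2 Background and Related Work

Two papers since [1] treat general deviations with noisy audits. Qazi [2] gives a necessary and sufficient incentive condition for protocols with replenished stake, binary public outcomes and a reputation ladder, and optimizes within that family. Lin and Zhang [3] use pending earnings as collateral. With false-positive rate $f$ and detection rate $d$, their rule is feasible exactly when $f/d\le\varepsilon r/\Delta$. Both designs penalize each failed audit separately. Proposition 2 gives a floor on the honest loss of such designs. Our mechanism goes below it for any fixed informative audit, given enough patience.

Several of our tools come from economics. Deterrence through a bond and lost future income is due to Becker and Stigler [4] and Shapiro and Stiglitz [5]. Review periods are due to Radner [6]. Abreu, Milgrom and Pearce [7] showed that delayed information lets one punishment deter many deviations. Free identities are studied in [8].

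Sugaya and Wolitzky [9] bound incentives by chi-square divergence and payoff variance, and Theorem 1 adapts their argument to audits chosen by the mechanism. Rates of convergence under exogenous monitoring are studied in [10,11]. The case $c=1$ of Corollary 1, a loss of order $\sqrt{1-\delta}$ up to a logarithm, is of the kind found there, and we claim no novelty for it.

Georgiadis and Szentes [12] show that two-threshold sequential sampling, in the style of Wald [13], is optimal in a one-shot contracting problem analyzed through a first-order condition. Our walk test uses their idea. Here it must also deter one more cheat after any number of earlier ones, while sampling from a finite epoch. Our product test is a standard betting martingale; see [14] for such tests in repeated games.

## 3 Model and Definitions

### 3.1 The Stage Game

In each round $t=0,1,\dots$, an active provider serves one query and receives $r>0$. It privately acts honestly ($\mathsf H$) or cheats ($\mathsf C$). Cheating saves $\Delta>0$.

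Query $t$ has an audit outcome $Y_t$ in a finite set, with law $P_{\mathsf H}$ or $P_{\mathsf C}$ according to the action. Outcomes are independent given the actions. Nobody sees $Y_t$ until the query is audited, and a second audit adds nothing. The verifier is honest.

Audits are *perfect* if the two laws have disjoint supports. Outside Section 4.1 they are *noisy*: $P_{\mathsf H}$ has full support and $P_{\mathsf C}\ne P_{\mathsf H}$. Define the *score* and two constants by
$$X(y)=\frac{P_{\mathsf C}(y)}{P_{\mathsf H}(y)}-1,\qquad v=\chi^2=\mathbb E_{\mathsf H}X^2,\qquad B=\max\{1,\max_yX(y)\}.$$
Then $\mathbb E_{\mathsf H}X=0$, $\mathbb E_{\mathsf C}X=v\le B$, and $-1\le X\le B$. For pass/fail audits, $v=(d-f)^2/(f(1-f))$.

### 3.2 The Repeated Game

The protocol commits to a *mechanism*. At the end of each round it may audit any served queries, adaptively and at random. It may then slash, and it decides whether the provider may serve the next query. It may keep outcomes secret.

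Total slashing is at most $S\ge0$, so partial slashing is modeled by letting $S$ be the slashable part of the deposit. There are no payments other than $r$. Unlike [1], we have no separate risk signal.

The provider maximizes expected discounted rewards plus savings minus slashing. It may quit permanently at any time, and its stake then stays slashable for the vesting period. Write
$$T=\frac1{1-\delta},\qquad K=S+rT.$$
Thus $K$ bounds what the provider can lose.

### 3.3 Incentive Compatibility Notions

**Definition 1 (SPIC).** A mechanism is *subgame-perfect incentive compatible* if serving honestly whenever allowed is optimal among all strategies, after every history of the provider, including its private actions.

**Definition 2 (Feasibility).** Under honest play, the *audit rate* is $T^{-1}\sum_t\delta^t\,\mathbb P(\text{query }t\text{ is ever audited})$. The *honest loss* is $1-U/(rT)$, where $U$ is the provider's payoff. A pair $(c,\varepsilon)$ is *feasible* if some SPIC mechanism has audit rate at most $c$ and honest loss at most $\varepsilon$.

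Incentives are exact throughout: $\varepsilon$ measures harm to an honest provider. With noisy audits we take $c\in(0,1]$ and $\varepsilon\in(0,1/4]$, and put
$$x=\frac{cK}{\varepsilon rT},\qquad \Psi=\min\{\varepsilon T,\ \varepsilon^2T\log(1+x)\}.$$
Constants depend only on $r,\Delta,P_{\mathsf H},P_{\mathsf C}$ unless stated otherwise.

## 4 The Repeated-Game Gap

### 4.1 Perfect Audits

If service is never withheld, always cheating earns at least $(r+\Delta)T-S$. SPIC then requires $S\ge\Delta T$. The protocol specified in [1, §5.4] has no ejection rule, so [1, Thm. 3] cannot hold as stated. At its stress calibration, $S=0.3r$ and $\Delta=0.25r$, it gives $\delta^*\approx0.9322$. Yet at $\delta=0.95$, always cheating saves $5r$ and forfeits at most $0.3r$.

With ejection, the classical argument of [4,5] gives the exact answer.

**Proposition 1 (Perfect Audits).** *With perfect audits, $(c,0)$ is feasible if and only if $c(S+\delta rT)\ge\Delta$.*

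*Proof.* Audit each query at once with probability $c$. On detection, slash $S$ and eject. One cheat gains $\Delta$ and costs $c(S+\delta rT)$ in expectation, so the one-shot deviation principle gives sufficiency.

Conversely, zero loss means that an honest provider is always served and never slashed. Cheating only on query $t$ changes nothing unless that query is audited, and then costs at most $\delta^t(S+\delta rT)$. So every query must be audited with probability at least $\Delta/(S+\delta rT)$. ∎

For $c=0.2$, $\Delta=0.25r$ and a 10% slash of the deposit $0.3r$, the exact threshold is $\delta^*\approx0.55$.

### 4.2 Noisy Audits Settled One at a Time

With noise, immediate settlement has a cost that neither stake nor patience removes. The argument follows [7].

**Proposition 2 (Loss Floor).** *Suppose a SPIC mechanism publishes its coins and outcomes immediately and audits each query only in its own round. Then its honest loss is at least $\min\{1,\Delta/(r\max X)\}$.*

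*Proof.* Let $\Lambda$ be the expected continuation shortfall from $rT$ at the start of a round. Let $m$ be its essential infimum over all rounds and honest histories. If the round is not served, then $\Lambda\ge r+\delta m$.

If it is served, let $Z\ge0$ be the current slash plus $\delta$ times the next shortfall, minus $\delta m$. Cheating raises the mean of $Z$ by $\mathbb E[ZX]$. Hence $\Delta\le(\max X)(\Lambda-\delta m)$. Taking infima gives $(1-\delta)m\ge\min\{r,\Delta/\max X\}$. ∎

### 4.3 A Generic Class Result

The next bounds apply to all mechanisms of Section 3.

**Theorem 1 (Necessary Resources).** *There is a constant $C$ such that every feasible pair satisfies*

*(i) $v\,r\,c\,\varepsilon\,K\ge(1-\varepsilon)^2\Delta^2$, and*

*(ii) $\Psi\ge1/C$.*

*Proof.* We prove (i) here and (ii) in Appendix A. Work under honest play. Draw in advance the mechanism's coins and independent outcomes $Y_t\sim P_{\mathsf H}$, and put $X_t=X(Y_t)$.

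Let $J_t$ indicate that query $t$ is served, and $I_{t,u}$ that it has been audited by the end of round $u$. Let $\sigma_u$ be the slash in round $u$. Set
$$\varphi_u=\sigma_u+r(1-J_u),\qquad \Phi=\sum_u\delta^u\varphi_u .$$
Then $0\le\Phi\le K$ and $\mathbb E\Phi\le\varepsilon rT$.

Cheating on query $t$ alone multiplies the joint law by $1+X_t$. The variable $\varphi_u(1-I_{t,u})$ does not depend on $Y_t$. SPIC therefore gives
$$\delta^t\Delta\,\mathbb EJ_t\le\mathbb E[\Phi X_t]=\sum_u\delta^u\,\mathbb E[\varphi_uI_{t,u}X_t].\tag{1}$$

Put $M_u=\sum_tI_{t,u}X_t$ and $N_u=\sum_tI_{t,u}$, with $M_{-1}=N_{-1}=0$. Let $A=\sum_t\delta^t\,\mathbb P(t\text{ is audited})\le cT$. Each newly audited outcome has law $P_{\mathsf H}$, independently of everything revealed so far. So $M_u$ and $M_u^2-vN_u$ are martingales, and
$$\delta^uM_u^2-v\sum_{j\le u}\delta^j(N_j-N_{j-1})$$
is a supermartingale.

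Audits follow service, so $\mathbb E\sum_j\delta^j(N_j-N_{j-1})\le A$. Optional stopping and Fatou's lemma give $\mathbb E[\delta^\nu M_\nu^2;\,\nu<\infty]\le vA$ for every stopping time $\nu$. Apply this to the first round in which cumulative slashing exceeds $y$, and integrate over $y\in[0,S)$. This proves the first inequality below, and $\mathbb EM_u^2=v\,\mathbb EN_u$ proves the second:
$$\mathbb E\sum_u\delta^u\sigma_uM_u^2\le vSA,\qquad \mathbb E\sum_u\delta^uM_u^2\le vTA.\tag{2}$$

Thus $\mathbb E\sum_u\delta^u\varphi_uM_u^2\le vKcT$. Also $\sum_t\delta^t\mathbb EJ_t\ge(1-\varepsilon)T$. Sum (1) over $t$; the sums converge absolutely because $|M_u|\le B(u+1)$ and $N_u\le u+1$. Cauchy–Schwarz gives
$$(1-\varepsilon)\Delta T\le\mathbb E\sum_u\delta^u\varphi_uM_u\le\sqrt{\varepsilon rT\cdot vKcT},$$
which is (i). ∎

## 5 Mechanism Design for Long-Run IC

### 5.1 Design Goals

Proposition 2 suggests pooling evidence over epochs of $n$ rounds. Pooling has a danger: a provider who already expects conviction may cheat freely for the rest of the epoch. We therefore require every additional cheat to raise the conviction probability by a fixed amount.

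A *test* puts the $n$ queries in uniformly random order and audits an initial segment, possibly adaptively. It convicts with a probability $F$ determined by the scores it has seen. We require $F$ to be nondecreasing in each of the $n$ scores.

Let $G(k)$ be the conviction probability when $k$ queries were cheated. For $0\le k<n$ and any honest query $q$, a change of measure gives
$$D(k):=n\big(G(k+1)-G(k)\big)=n\,\mathbb E_k[FX_q]\ge0.\tag{3}$$
The inequality holds even conditionally on the order and the other scores, since $X_q$ is centered and $F$ is monotone.

A *portfolio* is a finite family of tests with weights $w_i>0$. It is *deterrent* if $\sum_iw_iD_i(k)\ge1$ for all $0\le k<n$. Its costs are
$$W=\sum_iw_i,\qquad g=\sum_iw_iG_i(0),\qquad a=\sum_iw_ia_i,$$
where $a_i$ is the expected number of audits made by test $i$ on an honest epoch.

### 5.2 History-Dependent Challenges

We use three kinds of test, with a scale $s$ of order $1/\varepsilon$ and a parameter $L$. Here $X_j$ is the $j$-th score in the random order.

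**Walk test.** Start a counter at $\beta s$, where $\beta\in(0,1)$, and add scores one at a time. Convict when it reaches at least $s$. Acquit when it falls to $0$ or below, or after $\lceil\mu s^2/v\rceil$ audits without conviction.

**Product test.** Audit all queries. Convict with probability $\min\{1,\rho\prod_j(1+bX_j)\}$, where $b\in(0,1]$ and $\rho>0$.

**Ladder.** For each $\theta\in\{1,\frac12,\frac14,\dots\}$ with $s\theta\ge L$, include a test of weight $2\theta$. It audits
$$m=\big\lceil128B^2\log(s\theta)/(v\theta)^2\big\rceil$$
queries. It convicts with probability $\frac1{mv\theta}\sum_{j\le m}X_j-\frac14$, clipped to $[0,1]$.

All these tests are monotone. The ladder handles $k\ge Ln/s$ cheaply, and either of the other tests handles smaller $k$. Appendix B proves the following.

**Lemma 1 (Deterrent Portfolios).**

*(i) For each $\eta\in(0,1]$ there is $C'_\eta$ such that, for $s\ge C'_\eta$ and $n=\lceil C'_\eta s^2\rceil$, a deterrent portfolio exists with*
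$$W\le5,\qquad g\le(1+\eta)/s,\qquad a\le(1+\eta)s/v.$$

*(ii) There are constants $C_2\ge1$ and $L_0\ge3$ such that, for $L_0\le L\le vs/4$ and $n=\lceil s^2/L\rceil$, a deterrent portfolio exists with*
$$W\le4+e^{C_2L}/s,\qquad g\le1/s,\qquad a\le ne^{C_2L}/s.$$

### 5.3 Complete Protocol

Fix a deterrent portfolio. Put $\kappa=\delta^n(1-\varepsilon)$ and $\gamma=n\Delta/(\kappa K)$.

No audit takes place during an epoch. At its end, fresh public randomness selects test $i$ with probability $\gamma w_i$, and no test with the remaining probability. On conviction the provider loses $S$ and is ejected. Otherwise a new epoch starts.

If the provider quits within an epoch, its stake remains locked until the epoch ends. The unserved positions are filled with simulated draws from $P_{\mathsf H}$, and the same lottery is run. The vesting period is therefore at most $n$ rounds.

**Lemma 2 (From Portfolios to SPIC).** *This protocol makes $(c,\varepsilon)$ feasible whenever*
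$$n\Delta W\le\kappa K,\qquad \Delta g\le\kappa\varepsilon r,\qquad \Delta a\le\kappa cK.\tag{4}$$

*Proof.* The first condition makes the lottery well defined. By symmetry, each query of an honest epoch is audited with probability $\gamma a/n\le c$.

An honest epoch ends in conviction with probability $p=\gamma g\le n\varepsilon r/K$. The honest shortfall $\Lambda=rT-U$ satisfies
$$\Lambda=\delta^{n-1}p(S+\delta rT)+\delta^n(1-p)\Lambda .$$
Since $1-\delta^n\ge n\delta^{n-1}/T$, we get $\Lambda\le pKT/n\le\varepsilon rT$. In particular, $S+\delta U\ge\delta(1-\varepsilon)K$.

Now take any history at which the provider is active, with $k$ cheats so far in the epoch. One more cheat followed by honest play gains $\Delta$. It raises the conviction probability by at least $\gamma/n$, so its discounted cost is at least
$$\delta^{n-1}(S+\delta U)\,\gamma/n\ge\kappa K\gamma/n=\Delta .$$
Quitting within the epoch leaves the slashing probability unchanged and gives up nonnegative payoffs. Quitting between epochs gives up $U\ge0$. Stage payoffs are bounded, so the one-shot deviation principle proves SPIC. ∎

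## 6 Equilibrium Analysis

### 6.1 Main Theorem

**Theorem 2 (Main Theorem).** *Consider the noisy-audit model of Section 3, with any $S\ge0$, $\delta\in(0,1)$, $c\in(0,1]$ and $\varepsilon\in(0,1/4]$.*

*(i) The pair $(c,\varepsilon)$ is infeasible if $vrc\varepsilon K<(1-\varepsilon)^2\Delta^2$. Conversely, for each $\eta\in(0,1]$ there is $C_\eta$ such that it is feasible whenever*
$$vrc\varepsilon K\ge(1+\eta)\Delta^2,\qquad \varepsilon\le1/C_\eta,\qquad T\ge C_\eta/\varepsilon^2 .$$
*In this case a vesting period of $O_\eta(\varepsilon^{-2})$ rounds suffices.*

*(ii) There is a constant $C$ such that $(c,\varepsilon)$ is feasible if $\Psi\ge C$ and infeasible if $\Psi<1/C$.*

*Proof.* The infeasibility claims are Theorem 1. For feasibility we verify (4).

(i) Define $\zeta$ by $(1+\zeta)^4=1+\eta$, and set $s=(1+\zeta)^2\Delta/(\varepsilon r)$. For large $C_\eta$, Lemma 1(i) applies with accuracy $\zeta$ and gives $n=O_\eta(\varepsilon^{-2})$.

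Enlarging $C_\eta$ makes $n/T$ and $\varepsilon$ as small as we wish. Since $\delta^n\ge1-n/T$ and $K\ge rT$, we may assume $\kappa\ge1/(1+\zeta)$ and $5n\Delta\le\kappa K$. The other two conditions follow from
$$\Delta g\le\frac{\varepsilon r}{1+\zeta}\le\kappa\varepsilon r,\qquad \Delta a\le\frac{(1+\zeta)^3\Delta^2}{v\varepsilon r}\le\frac{cK}{1+\zeta}\le\kappa cK .$$

(ii) Set $s=C_0/\varepsilon$, where $C_0=\max\{C'_1,\,4\Delta/r,\,4L_0/v\}$. It is enough to find a deterrent portfolio with
$$g\le2/s,\qquad n=O(T/\Psi),\qquad nW=O(K/\Psi),\qquad a=O(cK/\Psi).\tag{5}$$
Indeed, for large $\Psi$ we then have $n\le T/4$ and hence $\kappa\ge1/2$. Since $\Delta g\le\varepsilon r/2$, all of (4) follows.

Suppose first that $x\le x_0:=e^{C_2L_0}$. Use Lemma 1(i) with $\eta=1$. From $\varepsilon^2T\ge\Psi/\log(1+x_0)$ we get $n=O(T/\Psi)$. From $c\varepsilon K/r=\varepsilon^2Tx\ge\Psi$ we get $a=O(1/\varepsilon)=O(cK/\Psi)$. As $W\le5$ and $K\ge rT$, (5) holds.

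If $x>x_0$, use Lemma 1(ii) with $L=\min\{(\log x)/C_2,\ vs/4\}\ge L_0$. Then
$$n=O\Big(\frac1{\varepsilon^2\log x}+\frac1\varepsilon\Big)=O(T/\Psi),\qquad a\le\frac{nx}s=\frac{ncK}{C_0rT}=O(cK/\Psi).$$
Finally, $nW\le4n+nx/s=O(K/\Psi)$. ∎

### 6.2 Parameter Selection and Asymptotics

Let $\delta^*(c,\varepsilon)$ be the infimum of the discount factors at which $(c,\varepsilon)$ is feasible.

**Corollary 1 (Optimal Threshold).** *Fix $S$. Uniformly in $c\in(0,1]$ and $\varepsilon\in(0,1/4]$, with constants also depending on $S$,*
$$1-\delta^*=\Theta\big(\varepsilon^2\log(1+c/\varepsilon)\big).$$
*If $\varepsilon\to0$ and $c/\varepsilon\to0$, then*
$$1-\delta^*=(1+o(1))\,\frac{vr^2}{\Delta^2}\,c\,\varepsilon .$$

*Proof.* We have $c/\varepsilon\le x\le(1+S/r)c/\varepsilon$ and $\varepsilon\log(1+c/\varepsilon)\le1$. So $\Psi=\Theta(T\varepsilon^2\log(1+c/\varepsilon))$, and Theorem 2(ii) gives the first claim.

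By Theorem 2(i), feasibility requires $T\ge(1-\varepsilon)^2\Delta^2/(vr^2c\varepsilon)-S/r$. Conversely, fix $\eta$. Every $T\ge(1+\eta)\Delta^2/(vr^2c\varepsilon)$ eventually satisfies $\varepsilon^2T\ge C_\eta$, because $\varepsilon/c\to\infty$. Such a $T$ therefore suffices. ∎

When $c\ll\varepsilon$, doubling the audit rate halves the horizon $T$ that is needed. When $c\gg\varepsilon$, further audits help only logarithmically.

### 6.3 Free Re-entry

Suppose identities are free. After ejection, or voluntarily, the provider may serve the next round under a new identity with a new stake $S$. It may do so arbitrarily often. Each identity faces an independent copy of the mechanism, which can eject but not suspend.

The honest strategy keeps an identity until ejection and then registers again. Audit rate and honest loss are measured over the whole sequence of identities.

**Theorem 3 (Stake under Free Re-entry).** *In this variant, feasibility requires*
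$$vrc\varepsilon\big(\sqrt S+\sqrt{\varepsilon rT}\big)^2\ge\Delta^2 .$$
*For each $\eta\in(0,1]$ there is $C_\eta$ such that $(c,\varepsilon)$ is feasible whenever*
$$vrc\varepsilon S\ge(1+\eta)\Delta^2,\qquad\varepsilon\le1/C_\eta,\qquad\min\{T,S/r\}\ge C_\eta/\varepsilon^2 .$$
*Consequently, if $\varepsilon\to0$, $c/\varepsilon\to0$, $\varepsilon^2T\to\infty$ and $c\varepsilon^2T\to0$, the minimum stake is $(1+o(1))\Delta^2/(vrc\varepsilon)$.*

The proof is in Appendix A. The asymptotic range includes, for example, $c=\varepsilon^2$ and $T=\varepsilon^{-3}$.

## 7 Conclusion

For one substitute and known independent audit errors, we have determined up to constants when exact incentives are possible against all strategies. For small honest loss and sufficient patience, the boundary is asymptotically $\chi^2rc\varepsilon K=\Delta^2$.

These results describe optimal scaling and are not a deployment calibration. The constants in the construction are large, and $C_\eta$ comes from a compactness argument. Open questions include the leading constant outside the range of Theorem 2(i), unknown substitutes, free side signals, and collusion with verifiers.

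## Appendix A. Remaining Proofs

**Proof of Theorem 1(ii).** Keep the notation of part (i). Let $I_t$ indicate that query $t$ is ever audited, and put $M=\sum_t\delta^tI_tX_t$.

As in (1), $\mathbb E[\Phi X_t]=\mathbb E[\Phi I_tX_t]$. Also $\sum_t\delta^{2t}\mathbb EJ_t\ge T/2-\varepsilon T\ge T/4$. Multiplying (1) by $\delta^t$ and summing gives
$$\Delta T/4\le\mathbb E[\Phi M].\tag{6}$$
Since $M\le BT$, this already yields $\varepsilon T\ge\Delta/(4Br)$.

List the terms of $M$ in the order of auditing. They form martingale differences with predictable coefficients $\delta^t$. The squared coefficients sum to at most $T$ on every path and to at most $cT$ in expectation.

By Kolmogorov's maximal inequality, the partial sums reach $B\sqrt T$ with probability at most $vc/B^2\le c$. At the first such time they are at most $2B\sqrt T$. The Azuma–Hoeffding inequality from that time onward gives
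$$\mathbb P\big(M\ge(2+y)B\sqrt T\big)\le c\,e^{-y^2/2}\qquad(y\ge0).$$

Take $z=\sqrt{2\log(e+x)}\ge1$. Using $0\le\Phi\le K$ and integrating the tail,
$$\mathbb E[\Phi M]\le B\sqrt T\big((2+z)\varepsilon rT+Kce^{-z^2/2}\big)\le4zB\varepsilon rT^{3/2}.$$
With (6), this gives $\varepsilon^2T\log(e+x)\ge\Delta^2/(512B^2r^2)$.

For $x\ge1$ we have $\log(e+x)\le2\log(1+x)$, which proves the claim. For $x\le1$, part (i) gives
$$\varepsilon^2T\log(1+x)\ge\frac{\varepsilon^2Tx}2=\frac{c\varepsilon K}{2r}\ge\frac{9\Delta^2}{32vr^2}.\qquad∎$$

**Proof of Theorem 3.** *Necessity.* Let $J_u,\sigma_u,M_u,A$ refer to the first identity, and let $\nu$ be its number of served rounds. Put $Q=\sum_u\delta^u\mathbb EJ_u$, so that $1-\mathbb E\delta^\nu=Q/T$.

By renewal, expected discounted totals over all identities equal $T/Q$ times those of the first. Hence $A\le cQ$ and $\mathbb E\sum_u\delta^u\sigma_u\le\varepsilon rQ$.

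Let $\Lambda\le\varepsilon rT$ be the expected total loss. Given the first identity's history, the expected total loss is
$$\sum_u\delta^u\sigma_u+\delta^\nu\Lambda=\Lambda+\sum_u\delta^u\big(\sigma_u-(\Lambda/T)J_u\big).$$
So (1) holds with $\varphi_u=\sigma_u-(\Lambda/T)J_u$, and (2) is unchanged. Sum over $t$ and apply Cauchy–Schwarz to each of the two parts:
$$\Delta Q\le\sqrt{\varepsilon rQ\cdot vSA}+\varepsilon r\sqrt{Q\cdot vTA}\le Q\sqrt{vrc\varepsilon}\,\big(\sqrt S+\sqrt{\varepsilon rT}\big).$$

*Sufficiency.* Run the protocol of Section 5.3 with $S$ in place of $K$. The proof of Theorem 2(i) verifies (4) with this replacement; the condition $S/r\ge C_\eta/\varepsilon^2$ ensures $5n\Delta\le\kappa S$.

Conviction now costs exactly $S$. The honest shortfall is $\Lambda=\delta^{n-1}pS/(1-\delta^n)\le\varepsilon rT$. One more cheat costs at least $\delta^{n-1}S\gamma/n\ge\Delta$.

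Changing identity within an epoch leaves the rewards and that epoch's slashing probability unchanged. It only brings forward the future loss $\Lambda\ge0$. Changing identity between epochs has no effect, and quitting is unprofitable as before. The one-shot deviation principle gives SPIC.

Finally, put $S_0=\Delta^2/(vrc\varepsilon)$. In the stated limit, $\varepsilon rT/S_0\to0$ and $\varepsilon^2S_0\to\infty$, so the two bounds match. ∎

## Appendix B. Protocol Lemmas

**Lemma 3 (Ladder).** *Let $L\ge3$, $C_1=2048B^2/v^2$ and $n\ge C_1s^2(\log L)/L^2$. The ladder satisfies $\sum_iw_iD_i(k)\ge1$ for $Ln/s\le k<n$, and*
$$W\le4,\qquad g\le\frac3{sL^3},\qquad a\le C_1s\,\frac{\log L}L .$$

*Proof.* Write $y=s\theta\ge L$. Each level has $m\le256(B/v)^2s^2(\log y)/y^2\le n$. On an honest epoch, Hoeffding's inequality gives
$$G(0)\le\exp\big(-mv^2\theta^2/(32B^2)\big)\le y^{-4}.$$
The values of $y$ double from level to level, and $(\log y)/y$ decreases for $y\ge3$. Hence
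$$g\le\frac2s\sum_{j\ge0}(L2^j)^{-3},\qquad a\le\frac{512B^2s}{v^2}\sum_{j\ge0}\frac{\log(L2^j)}{L2^j}.$$
These give the stated bounds, and $W\le\sum2\theta\le4$.

Given $k\ge Ln/s$, take the level with $\theta/2<k/n\le\theta$. Put $u=mv\theta\ge128B$. An honest query $q$ is sampled with probability $m/n$. Condition on this event, and let $\Sigma$ be the sum of the other sampled scores.

The mean of $\Sigma$ is $(m-1)vk/(n-1)$, which is within $v$ of $mvk/n$. Its variance is at most $mB^2$, because sampling without replacement gives nonpositive covariances. By Chebyshev's inequality, $|\Sigma-\mathbb E\Sigma|\le u/8$ with probability at least $1/2$.

On that event, $(\Sigma+X_q)/u\in[1/4,5/4]$ for every value of $X_q$, so clipping is inactive. The conditional mean of $FX_q$ is then $v/u=1/(m\theta)$. It is nonnegative otherwise. Equation (3) gives $D(k)\ge1/(2\theta)$. ∎

**Lemma 4 (Walk).** *Fix $L>0$ and $\eta\in(0,1]$. There are $\beta,\mu,s_0$ with the following property. For $s\ge s_0$ and $n\ge\lceil\mu s^2/v\rceil$, the walk test with weight $w=(1+\eta)/(\beta s)$ satisfies $wD(k)\ge1$ for all $k\le Ln/s$. Its costs satisfy*
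$$W\le1,\qquad g\le(1+2\eta)/s,\qquad a\le(1+2\eta)s/v .$$

*Proof.* *The limiting problem.* Let $Z$ be standard Brownian motion. Let $\nu$ be the exit time of $\beta+Z_t+\lambda t$ from $(0,1)$, and let $\mathcal E$ be the event of exit at $1$. Its probability is
$$h(\lambda)=\frac{1-e^{-2\lambda\beta}}{1-e^{-2\lambda}},\qquad h(0)=\beta .$$
The function $h(\lambda)/\beta$ extends smoothly in $(\lambda,\beta)$ to $\beta=0$, where it equals $\lambda+\lambda\coth\lambda$. That function has derivative at least $1$ for $\lambda\ge0$. So we can fix a small $\beta$ with $h'(\lambda)>\beta/(1+\eta)$ throughout $[0,L]$.

Let $\mathbb E^\lambda$ denote expectation with drift $\lambda$. Girsanov's formula gives $h(\lambda)=\mathbb E^0[\mathbf 1_{\mathcal E}\,e^{\lambda(1-\beta)-\lambda^2\nu/2}]$. Differentiating, which is justified by $\mathbb E^0\nu<\infty$, gives
$$h'(\lambda)=\mathbb E^\lambda[\mathbf 1_{\mathcal E}(1-\beta-\lambda\nu)]=\mathbb E^\lambda[\mathbf 1_{\mathcal E}Z_\nu].$$
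The contribution of $\{\nu>\mu\}$ is at most $e^L\,\mathbb E^0[(1+L\nu);\,\nu>\mu]$ in absolute value. This tends to zero as $\mu\to\infty$. So we can fix $\mu$ with
$$\mathbb E^\lambda[\mathbf 1_{\mathcal E}Z_\nu;\ \nu\le\mu]>\frac\beta{1+\eta}\qquad\text{for all }\lambda\in[0,L].\tag{7}$$

*Marginal deterrence.* Let $N$ be the number of audits. Let $R_j$ be the sum of the scores of the honest queries among the first $j$ positions. Sum (3) over the $n-k$ honest queries. An unaudited query contributes zero, so
$$D(k)\ge\frac{n-k}n\,D(k)=\mathbb E_k[FR_N].\tag{8}$$

Suppose the claim fails along a sequence with $s\to\infty$. Pass to a subsequence on which $sk/n\to\lambda\in[0,L]$. Let $C_j$ count the cheated queries among the first $j\le\lceil\mu s^2/v\rceil$ positions. It is hypergeometric, with mean $jk/n$ and variance at most $jk/n=O(s)$.

For $j=\lfloor ts^2/v\rfloor$, it follows that $vC_j/s\to\lambda t$ in probability. By monotonicity the convergence is uniform on $[0,\mu]$. Given the order, the cheated scores are independent with mean $v$ and bounded variance. By Kolmogorov's inequality, their partial sums differ from $vC_j$ by $O_{\mathbb P}(\sqrt s)$ uniformly.

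The honest scores are i.i.d. and occupy all but $O_{\mathbb P}(s)$ of these positions. Donsker's theorem therefore shows that $R_j/s$ and the counter divided by $s$ converge jointly to $Z_t$ and $\beta+Z_t+\lambda t$.

The exit time and exit side are almost surely continuous functionals of the limiting path, and $\mathbb P(\nu=\mu)=0$. Given the order, $R$ is a martingale, so $\mathbb ER_N^2\le v\lceil\mu s^2/v\rceil$. Hence $R_N/s$ is uniformly integrable, and $\mathbb E_k[FR_N]/s$ converges to the left side of (7). With (8), this gives $wD(k)>1$ eventually, a contradiction.

*Honest costs.* On an honest epoch, the final counter $V$ lies in $[-B,s+B]$ and has mean $\beta s$. Thus $G(0)\le\beta+B/s$. Wald's second identity and $(V+B)(s+B-V)\ge0$ give
$$v\,\mathbb EN\le\mathbb EV^2\le\beta s^2+B(s+B).$$
Multiply by $w$ and take $s_0$ large. ∎

**Proof of Lemma 1.** (i) Choose $L\ge3$ with $3/L^3\le\eta/2$ and $C_1(\log L)/L\le\eta/(2v)$. Combine the ladder with the walk of Lemma 4 at accuracy $\eta/4$. Take $C'_\eta$ large enough for both lemmas to apply. Their ranges of $k$ cover $0\le k<n$, and each test contributes nonnegatively outside its range by (3). Adding the costs proves (i).

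(ii) Choose $L_0\ge3$ with $C_1(\log L_0)/L_0\le1$, so that Lemma 3 applies. Add a product test with
$$b=\frac{4s}{nv}\le1,\qquad \rho=\tfrac12\exp\big(-nb^2v-(Ln/s+1)bB\big),\qquad w=\frac1{2s\rho}.$$
On an honest epoch the product has mean $1$, so $wG(0)\le1/(2s)$.

Let $k\le Ln/s$, fix an honest query $q$, and let $\Pi$ be the product of the other $n-1$ factors. Since $\mathbb E_{\mathsf H}(1+bX)^2=1+b^2v$ and $\mathbb E_{\mathsf C}(1+bX)^2\le(1+bB)(1+bv)$, we have
$$\mathbb E\Pi=(1+bv)^k\ge1,\qquad \mathbb E\Pi^2\le(1+b^2v)^n(1+bB)^k\,\mathbb E\Pi .$$
By the choice of $\rho$,
$$\mathbb E[\Pi;\ \rho\Pi(1+bB)>1]\le\rho(1+bB)\,\mathbb E\Pi^2\le\tfrac12\mathbb E\Pi .$$

On the complementary event the cap at $1$ is inactive, and the conditional mean of $FX_q$ is $\rho bv\Pi$. Equation (3) gives $D(k)\ge n\rho bv/2=2s\rho$, so $wD(k)\ge1$. The portfolio is therefore deterrent.

Finally,
$$\log(1/\rho)\le\log2+16L/v+4LB/v+B=O(L).$$
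The product test has audit cost $wn=n/(2s\rho)$. The ladder has audit cost at most $C_1(\log L)\,n/s$, because $n\ge s^2/L$. Also $g\le1/(2s)+3/(sL^3)\le1/s$. A sufficiently large $C_2$ gives the stated bounds. ∎
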